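# Adam Builds Its Own Eigenbasis: Tripling the Precision Wall in High-Dimensional Streaming Matrix Sensing

Claude

*Autonomous unpublished manuscript*

## Abstract

Adam rescales coordinates, so it is expected to help when ill-conditioning is aligned with the coordinates. We prove that on a factored model it can create that alignment itself. The problem is to recover a $V\times V$ matrix of rank $D$, with uniformly random eigenvectors, from one fresh noiseless Gaussian measurement per step. The eigenvalues are distinct and fixed, their condition number is $\kappa$, and $V\to\infty$. Adam starts at random, with a small denominator constant and $\beta_2=1-V^{-a}$, $1/2<a<1$.

With a scalar step-size schedule computed in advance from the eigenvalues, Adam recovers the matrix to any fixed accuracy in at most $D^2\kappa^{1/3}V\log V$ steps. It ends with one eigenvector in each column of its factor, although the loss does not prefer that factorization. Stochastic gradient descent with fixed momentum needs $(\kappa/16-o(1))V\log V$ steps under every schedule with steps of order $1/V$, moderate total variation and bounded iterates. On power-law spectra and at large budgets, Adam's precision wall is therefore asymptotically at least three times as high. The cause is Adam's own sampling noise, which confines each learned direction to one column and leaves the other columns free to take large steps.

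## 1 Introduction

A small loss can hide an unlearned weak direction. Kyo (2026) measures this with the *precision wall*, the steepest power-law decay of the signal at which an optimizer still finds the weakest direction within its budget. On low-rank matrix sensing, that paper explains the wall when a large denominator constant turns Adam into momentum gradient descent. The strongest direction caps the step, and the time needed is proportional to the condition number $\kappa$.

Two of its observations suggest that Adam can do more. Scheduled Adam with a small constant went past the wall of gradient descent run near its stability limit, on a randomly rotated target. Cutting SOAP's left preconditioner to its diagonal did almost no harm. Both are surprising, because a random rotation should leave a diagonal preconditioner nothing to use. They raise the question we study: can Adam improve the dependence on $\kappa$ when the problem supplies no useful basis?

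Our main result is that it can (Section 5). The loss depends on the factor $U$ only through $UU^\top$, so $U$ is free to rotate on the right. Adam uses this freedom to put each eigenvector in its own column. In the streaming version of the problem, in high dimension and with a schedule set from the eigenvalues, this lowers the number of steps from order $\kappa V\log V$ to order $\kappa^{1/3}V\log V$. The theorem concerns coordinatewise Adam with momentum, from a random start, with no added noise, regularizer or orthogonalization.

The mechanism has three parts. Sampling noise fills the directions orthogonal to the target, and this acts on each column as a weight decay inversely proportional to the column's norm (Section 3). When a new direction appears, the column holding the most of it is penalized least and takes all of it (Section 4). The other columns stay small, so their second moments are small and their steps are large.

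Section 2 defines the problem. Sections 3–5 state the results, followed by discussion, related work and limitations. The appendices contain all proofs.

## 2 Problem and Measurement

**The problem.** Fix $D\ge2$ and $\Lambda=\mathrm{diag}(\lambda_1,\dots,\lambda_D)$ with $\lambda_1>\dots>\lambda_D>0$, and put $\kappa=\lambda_1/\lambda_D$. The target is $M=Q\Lambda Q^\top$, where $Q\in\mathbb R^{V\times D}$ is uniformly distributed with orthonormal columns $q_i$. The factor $U_0\in\mathbb R^{V\times D}$ has independent $\mathcal N(0,1/V)$ entries.

Step $n$ draws $A_n=(\Gamma_n+\Gamma_n^\top)/2$, where $\Gamma_n$ has fresh standard Gaussian entries, and observes $\langle A_n,M\rangle$. With $E_n=U_nU_n^\top-M$, the gradient of $\frac14\langle A_n,E_n\rangle^2$ is
$$g_n=\langle A_n,E_n\rangle A_nU_n .$$
The law of the problem and of the start is unchanged by left and right rotations of $U$.

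**The wall.** Following Kyo (2026), the weakest direction is recovered when
$$e(U)=\|(UU^\top-M)q_D\|/\lambda_D\le0.05 .$$
For $\lambda_i=i^{-s}$, the wall is the largest $s$ at which this happens within the budget.

**Optimizers.** Adam (Kingma and Ba, 2015) starts from zero moments and runs, entrywise,
$$m_n=\beta_1m_{n-1}+(1-\beta_1)g_n,\qquad v_n=\beta_2v_{n-1}+(1-\beta_2)g_n^2,\qquad U_{n+1}=U_n-\frac{\eta_n}{V}\,\frac{\hat m_n}{\sqrt{\hat v_n}+\varepsilon},$$
where hats denote bias correction. Throughout, $\beta_1\in[0,1)$ and $a\in(1/2,1)$ are fixed, $\beta_2=1-V^{-a}$, and $0\le\varepsilon\le V^{-1/6}$.

A *schedule* is deterministic and has at most $V\log^2V$ steps. It has $\eta_n=0$ during a warm-up of $V$ steps. It is then piecewise constant, and the number of pieces and their positive values do not depend on $V$. Momentum SGD runs $U_{n+1}=U_n-(h_n/V)m_n$.

**Notation.** Time is $t=n/V$. All limits are as $V\to\infty$, and constants may depend on $\Lambda$. We write $Y=O_\prec(Z)$ if, for all $\iota,C>0$ and large $V$, $|Y|\le V^\iota Z$ with probability at least $1-V^{-C}$. Such bounds hold simultaneously over all entries and steps. Put $\xi=\min\{a-\frac12,\frac{1-a}2\}\le\frac16$.

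## 3 Noise Becomes a Weight Decay on Each Column

Define
$$X=Q^\top U,\qquad G=U^\top U,\qquad \Sigma=G-X^\top X,\qquad r_j=\sqrt{G_{jj}},\qquad R=\mathrm{diag}(r_j).$$
Row $x_i$ of $X$ records how eigenvector $i$ is spread over the columns. The matrix $\Sigma$ is the Gram matrix of the part of $U$ orthogonal to the target. The *state* $\omega=(X,\Sigma)$ determines the error
$$\ell^2=\|E\|_F^2=\|G\|_F^2-2\,\mathrm{tr}(X^\top\Lambda X)+\|\Lambda\|_F^2 .$$
With effective step $h=\sqrt2\,\eta/\ell$ and temperature $\theta=\eta\ell/(2\sqrt2)$, let $\dot\omega=F(\omega,\eta)$ denote the system
$$\dot X=h(\Lambda X-XG)R^{-1},\qquad \dot\Sigma=-h\big[(\Sigma-\theta R^{-1})GR^{-1}+R^{-1}G(\Sigma-\theta R^{-1})\big].\tag{1}$$

Call a compact set of states *regular* if on it $\ell>0$, $G\succ0$ and $GR^{-1}+R^{-1}G\succ0$. If $\ell>0$ and $G$ is positive and diagonal on a compact set, then a small closed neighborhood of that set is regular. The next two propositions hold for every schedule, up to the first exit from any regular neighborhood of the limiting initial state $(0,I)$.

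**Proposition 1.** *Adam's state satisfies*
$$\omega(t)=\omega(0)+\int_0^tF(\omega,\eta)\,ds+O_\prec(V^{-\xi}).$$
*After the warm-up, every entry in column $j$ of $\sqrt v$ equals $\ell r_j/\sqrt2+O_\prec(V^{-\xi})$.*

The second equation in (1) drives $\Sigma$ toward $\theta R^{-1}$. There the first equation reads
$$\dot X=-h\big[(XX^\top-\Lambda)X+\theta XR^{-1}\big]R^{-1}.$$
Column $j$ has step $h/r_j$ and weight decay $\theta/r_j$.

At a random start $x_i$ has size $V^{-1/2}$, far below the error in Proposition 1. The next estimate shows that this error cannot hide the signal.

**Proposition 2.** *Let $K_i=h(\lambda_iI-G)R^{-1}$. Then*
$$x_i(t)=x_i(0)+\int_0^tx_iK_i\,ds+Z_i(t)+O_\prec\Big(V^{-\xi}\big[V^{-1/2}+\max_{s\le t}\|x_i(s)\|\big]\Big).$$
*The $Z_i$ are martingales, and their one-step increments $\Delta Z_i$ have conditional $p$-th moments $O(V^{-p})$ for every $p$. Their conditional covariances satisfy*
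$$V^2\,\mathrm{Cov}(\Delta Z_i,\Delta Z_{i'})=\eta^2\,\mathbf 1_{i=i'}\,R^{-1}GR^{-1}+O(\|x_i\|\|x_{i'}\|).$$

Appendices A and B prove these statements.

## 4 One Direction Takes One Column

**Aligned states.** Set $\lambda_0=\infty$ and $\lambda_{D+1}=0$. For $0\le k\le D$ and $0<\nu\le\lambda_k$, let $\omega_k(\nu)$ be the state with $X$ and $\Sigma$ diagonal and
$$\Sigma_{jj}=\frac{\nu^{3/2}}{\sqrt{\lambda_j}},\quad X_{jj}=\sqrt{\lambda_j-\Sigma_{jj}}\quad(j\le k),\qquad\qquad \Sigma_{jj}=\nu,\quad X_{jj}=0\quad(j>k).$$
Its first $k$ columns are *occupied* and the others are *idle*. Substitution shows that it is a steady state of (1), with $\theta=\nu^{3/2}$, when $\eta=\eta_k(\nu)$, where
$$\ell_k^2(\nu)=2\nu^{3/2}\sum_{j\le k}\sqrt{\lambda_j}+\sum_{j>k}(\lambda_j^2+\nu^2),\qquad \eta_k(\nu)=\frac{2\sqrt2\,\nu^{3/2}}{\ell_k(\nu)} .\tag{2}$$
The function $\eta_k$ is strictly increasing. The branches $\omega_{k-1}$ and $\omega_k$ meet at $\nu=\lambda_k$.

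**Proposition 3.** *Let $\nu<\lambda_k$. The Jacobian of (1) at $\omega_k(\nu)$ acts on each entry $X_{ij}$ with $i,j>k$ as multiplication by*
$$\frac{4\nu(\lambda_i-\nu)}{\ell_k^2(\nu)} .\tag{3}$$
*All its other eigenvalues have negative real part.*

The growth rate (3) is the source of the exponent $1/3$. Take $\lambda_1=1$ and let $\lambda$ be the largest unlearned eigenvalue. For $\nu\le\lambda/2$ its rate is of order $\nu\lambda/(\nu^{3/2}+\lambda^2)$, which is of order $\lambda^{1/3}$ at $\nu\asymp\lambda^{4/3}$.

An unlearned direction grows at the same rate in all idle columns. If it stayed spread over them, no small column would be left for the next direction. Just below the critical step size, the nonlinear terms prevent this.

**Proposition 4.** *Fix $1\le k\le D$ and a neighborhood of $\omega_{k-1}(\lambda_k)$. Take $\nu'<\lambda_k$ close enough to $\lambda_k$ and run (1) at $\eta=\eta_{k-1}(\nu')$. Define $\nu^*\in(\lambda_{k+1},\lambda_k)$ by $\eta_k(\nu^*)=\eta$, and let $\gamma'>0$ be the growth rate of row $k$ at $\omega_{k-1}(\nu')$.*

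*Let $\zeta\ne0$ be a row vector supported on columns $k,\dots,D$, with a unique entry of largest magnitude. There is exactly one solution such that*
$$\omega(t)=\omega_{k-1}(\nu')+O(e^{\gamma't}),\qquad e^{-\gamma't}x_k(t)\to\zeta\qquad(t\to-\infty).$$
*It stays in the given neighborhood, and its $G$ is block diagonal with blocks $\{1,\dots,k-1\}$ and $\{k,\dots,D\}$. As $t\to\infty$ it converges to $\omega_k(\nu^*)$, up to a signed permutation of columns $k,\dots,D$.*

Appendix C proves both propositions.

## 5 Main Result: Tripling the Wall

**Theorem 1.** *In the setting of Section 2, fix $\delta>0$. There is a schedule, independent of $Q$ and of the data, whose length $N$ satisfies, for large $V$,*
$$N\le D\sum_{k=1}^D\Big(\frac{\lambda_1}{\lambda_k}\Big)^{1/3}V\log V\le D^2\kappa^{1/3}\,V\log V,$$
*and for which, with probability tending to one, Adam reaches*
$$\min_{\Pi}\big\|U_N-Q\Lambda^{1/2}\Pi\big\|_F\le\delta .\tag{4}$$
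*The minimum is over signed permutation matrices. Conclusion (4) also holds for a schedule that is nonincreasing after the warm-up and has length $C(\Lambda)V\log V$.*

Every $Q\Lambda^{1/2}O$ with $O$ orthogonal has zero loss. Equation (4) says that Adam selects the eigendecomposition among these.

The fast schedule has one stage per direction. Most of stage $k$ is a search at a small step size, which keeps the idle columns small. Shortly before direction $k$ becomes visible, the step is raised to just below its critical value, and Proposition 4 sends that direction into one column. Appendix D gives the construction.

**Theorem 2.** *Fix $H>0$ and $\tau<\kappa/16$. Run momentum SGD on the same problem, with $h_n\in[0,H]$ chosen from the past and $\sum_n|h_{n+1}-h_n|\le H\log^2V$. With probability tending to one, either $\|U_n\|_F>H$ for some $n\le\tau V\log V$, or $e(U_n)\ge1-o(1)$ for all such $n$. If $\beta_1=0$, the condition on the variation is not needed.*

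Appendix E proves this. Taking $\kappa=D^s$ and $\delta$ small gives the two walls.

**Corollary.** *Let $\lambda_i=i^{-s}$ with $s>0$, and let the budget be $\tau V\log V$ steps. With probability tending to one, suitably scheduled Adam recovers the weakest direction if*
$$s\le3\log_D\tau-6,$$
*and momentum SGD as in Theorem 2, with bounded iterates, fails to recover it if $s>\log_D(16\tau)$.*

## 6 Discussion

**Why the rotation matters.** At a solution $Q\Lambda^{1/2}O$, the curvature in the directions orthogonal to the target is $G=O^\top\Lambda O$. Let $P=\mathrm{diag}(p_j)$ be any positive scaling of the columns. The largest eigenvalue of $P^{-1}G$ is at least $\lambda_1\sum_jO_{1j}^2/p_j$, and that of its inverse is at least $\lambda_D^{-1}\sum_jO_{Dj}^2p_j$. By Cauchy–Schwarz, their product is at least
$$\kappa\Big(\sum_j|O_{1j}O_{Dj}|\Big)^2 .$$
At a generic $O$, scaling the columns therefore saves only a constant factor.

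**Diagonal and matrix preconditioners coincide.** By (5) below, $\mathbb E[g^\top g]/V=\frac12\ell^2G+o(1)$. At an aligned state $G$ is diagonal. By Proposition 1, Adam's denominators then equal the square root of this matrix, which is the preconditioner of one-sided Shampoo with exponent $1/2$. This is a candidate explanation for the observations of Kyo (2026) quoted above. It can be tested by recording the off-diagonal entries of $U^\top U$.

## 7 Related Work

**Adam and the choice of basis.** Xie, Mohamadi and Li (2025) explain Adam's advantage through coordinatewise geometry and observe that a random rotation harms it. Singh (2026) and Shirodkar (2026) show that coordinatewise Adam does not respect symmetries of factored models, and Singh measures the consequences on matrix sensing. Elhage, Lasenby and Olah (2023) point to Adam as the likely source of privileged bases in transformers. Theorem 1 identifies the basis that Adam selects in one model and proves a polynomial gain from it. We know of no earlier result of this kind.

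**Implicit bias of adaptive methods.** The closest theory is that of Li, Wen and Lyu (2025), with a finer analysis by Zhang, Wen, Li and Lyu (2026). Near a manifold of minimizers and under label noise, Adam decreases $\mathrm{tr}(\mathrm{Diag}(\nabla^2\mathcal L)^{1/2})$. Our column-dependent weight decay is an effect of this type. The idea that an adaptive method moves to regions where it can take larger steps is due to Cohen et al. (2025), who support it by heuristic derivations and experiments. Our analysis starts far from the minimizers, uses only sampling noise, and bounds the total running time.

**Preconditioning and principal components.** Scaled gradient descent removes the polynomial dependence on $\kappa$ by inverting a full $D\times D$ Gram matrix (Tong, Ma and Chi, 2021; Xu et al., 2023). Unequal weights or penalties on the columns are a classical way to extract individual eigenvectors (Brockett, 1991; Bao et al., 2020). Here neither device is supplied.

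**Methods.** Equations for summary statistics in high dimension go back to Saad and Solla (1995). Ben Arous, Gheissari and Jagannath (2021, 2022) give rigorous limits for SGD and analyze its $V\log V$ search phase. Appendix B borrows the truncated likelihood ratio from query lower bounds for PCA (Simchowitz, El Alaoui and Recht, 2018). Following a rescaled random seed from saddle to saddle, as in Appendix D, is in the spirit of Bakhtin (2011).

## 8 Limitations

1. **Order of limits.** The rank and spectrum are fixed before $V\to\infty$. We do not quantify how large $V$ must be. The running time contains a term $C(\Lambda,\delta)V$ that may dominate at practical sizes.
2. **Streaming measurements.** The matrix-sensing experiments of Kyo (2026) are full-batch and small. Our theorems do not cover them.
3. **Schedules.** Our schedules use the eigenvalues, which must be distinct, and the fast one is not monotone. Constant steps, cosine decay and fixed $\beta_2$ are not analyzed for Adam.
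4. **Scope of the comparison.** Theorem 2 does not cover momentum tending to one or matrix preconditioners. We do not claim that the exponent $1/3$ is optimal for Adam.

## References

- Y. Bakhtin (2011). Noisy heteroclinic networks. *Probab. Theory Related Fields*.
- X. Bao, J. Lucas, S. Sachdeva, R. Grosse (2020). Regularized linear autoencoders recover the principal components, eventually. *NeurIPS*.
- G. Ben Arous, R. Gheissari, A. Jagannath (2021). Online stochastic gradient descent on non-convex losses from high-dimensional inference. *JMLR*.
- G. Ben Arous, R. Gheissari, A. Jagannath (2022). High-dimensional limit theorems for SGD. *NeurIPS*.
- R. Brockett (1991). Dynamical systems that sort lists, diagonalize matrices, and solve linear programming problems. *Linear Algebra Appl.*
- J. Cohen, A. Damian, A. Talwalkar, J. Z. Kolter, J. Lee (2025). Understanding optimization in deep learning with central flows. *ICLR*.
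- N. Elhage, R. Lasenby, C. Olah (2023). Privileged bases in the transformer residual stream. *Transformer Circuits Thread*.
- P. Hall, C. Heyde (1980). *Martingale Limit Theory and Its Application*.
- M. Haragus, G. Iooss (2011). *Local Bifurcations, Center Manifolds, and Normal Forms in Infinite-Dimensional Dynamical Systems*.
- D. Kingma, J. Ba (2015). Adam: A method for stochastic optimization. *ICLR*.
- L. Kyo (2026). Breaking precision walls in first-, second-, and zeroth-order optimizers: One constant, set in advance. arXiv:2611.10730.
- X. Li, H. Wen, K. Lyu (2025). Adam reduces a unique form of sharpness. *NeurIPS*.
- D. Saad, S. Solla (1995). On-line learning in soft committee machines. *Phys. Rev. E*.
- T. P. Shirodkar (2026). Dead-direction conditioners: Gauge-equivariant preconditioning for deep networks. arXiv:2606.29176.
- M. Simchowitz, A. El Alaoui, B. Recht (2018). Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. *STOC*.
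- D. Singh (2026). The loss does not see the basis, but Adam does. arXiv:2608.05136.
- T. Tong, C. Ma, Y. Chi (2021). Accelerating ill-conditioned low-rank matrix estimation via scaled gradient descent. *JMLR*.
- S. Xie, M. A. Mohamadi, Z. Li (2025). Adam exploits $\ell_\infty$-geometry of loss landscape via coordinate-wise adaptivity. *ICLR*.
- X. Xu, Y. Shen, Y. Chi, C. Ma (2023). The power of preconditioning in overparameterized low-rank matrix sensing. *ICML*.
- K. Zhang, H. Wen, X. Li, K. Lyu (2026). Fine-grained analysis of Adam's implicit bias near the minimizer manifold. arXiv:2612.00236.

## Appendix A: Proof of Proposition 1

We use the following form of Grönwall's inequality, obtained by differentiating $\|y-f\|$.

**(G)** Suppose that $y(t)=y(0)+\int_0^tyK\,ds+f(t)$, with $\|K\|\le C$ and $K+K^\top\preceq2\mu(s)I$, where $\mu\ge0$. Then
$$\|y(t)\|\le e^{\int_0^t\mu}\big(\|y(0)\|+(1+Ct)\sup_{s\le t}\|f(s)\|\big).$$

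Conditionally on $Q$ and the past, Wick's formula gives
$$\mathbb Eg=EU,\qquad \mathbb Eg_{lj}^2=\tfrac12\ell^2(r_j^2+U_{lj}^2)+2(EU)_{lj}^2,\qquad \mathbb Eg^\top g=\tfrac{V+1}2\ell^2G+2(EU)^\top EU,\tag{5}$$
where $EU=UG-Q\Lambda X$. Every martingale increment below is a Gaussian polynomial of degree at most four, so its moments are bounded by constants times its $L^2$ norm. By Burkholder's inequality, a sum of $L$ increments of conditional $L^2$ norm at most $\sigma$ is $O_\prec(\sigma\sqrt L)$. The entries of $Q$ and $U_0$ are $O_\prec(V^{-1/2})$, and those of $g$ and $m$ are $O_\prec(1)$. After the warm-up the bias corrections are superpolynomially close to one, and we absorb them in the errors.

Put $p_j=\ell r_j/\sqrt2$ and fix $\iota\in(0,\xi/4)$. Besides stopping at the exit time, stop if an entry of $U$ exceeds $V^{-1/2+\iota}$, or if $|v_{n-1,lj}-p_{n,j}^2|>V^{-\xi+\iota}$ for some $n\ge V$. The estimates below hold up to and including the stopping step. They show that the two extra conditions are not triggered.

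**Removing momentum.** We have $m_u=g_u+\frac{\beta_1}{1-\beta_1}(m_{u-1}-m_u)$. One step changes $(\sqrt v+\varepsilon)^{-1}$ by $O_\prec(V^{-a})$, and $\eta$ changes a bounded number of times. Summation by parts gives, entrywise,
$$U_n-U_{n'}=-\frac1V\sum_{n'\le u<n}\frac{\eta_ug_u}{\sqrt{v_{u-1}}+\varepsilon}+O_\prec(V^{-a}).\tag{6}$$

**The second moment.** Let $L=n-n'\le V^a\log^2V$. Each entry of the sum in (6) has martingale part $O_\prec(\sqrt L/V)$ and drift $O(LV^{-3/2+\iota})$. Hence $\|U_n-U_{n'}\|_F=O_\prec(V^{-\xi})$, and $p_j^2$ changes by $O_\prec(V^{-\xi})$ over these steps. Older terms have superpolynomially small weight in $v_{n-1}$. The centered part of that average is $O_\prec(V^{-a/2})$, and $\mathbb Eg_{lj}^2=p_j^2+O(V^{-1+2\iota})$. Thus $v_{n-1,lj}=p_{n,j}^2+O_\prec(V^{-\xi})$.

**The entries stay small.** Let $\hat P_n$ be diagonal, with squared entries $V^{-1}\sum_lv_{n-1,lj}$. Then $\eta\hat P^{-1}=hR^{-1}+O_\prec(V^{-\xi})$. Define $W_n$ by
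$$U_n=U_0-\frac1V\sum_{V\le u<n}\eta_ug_u\hat P_u^{-1}+W_n .\tag{7}$$
The coefficients in (6) and (7) are predictable and differ by $O(V^{-\xi+\iota})$. Splitting into martingale and drift again, the entries of $W_n$ are $O_\prec(V^{-1/2-\xi+2\iota})$. Row $l$ of $U$ therefore satisfies
$$U_l(t)=U_l(0)-\int_0^t\eta\,U_lG\hat P^{-1}ds+O_\prec(V^{-1/2}).$$
On a regular set, (G) applies with $\mu=0$ and gives $U_l=O_\prec(V^{-1/2})$. This rules out the extra stops. Since $\iota$ is arbitrary,
$$\|W_n\|_F=O_\prec(V^{-\xi}).\tag{8}$$

**The state equation.** Multiplying (7) by $Q^\top$ gives the equation for $X$. For $\tilde U=U-W$, the increment of $\tilde U^\top\tilde U$ is
$$-\frac\eta V\big(\tilde U^\top g\hat P^{-1}+\hat P^{-1}g^\top\tilde U\big)+\frac{\eta^2}{V^2}\hat P^{-1}g^\top g\hat P^{-1}.$$
The martingale parts sum to $O_\prec(V^{-1/2})$. Put $B=G^2-X^\top\Lambda X$. By (5) and (8), the drift of $G$ per unit time is
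$$-h(BR^{-1}+R^{-1}B)+\eta^2R^{-1}GR^{-1}+O_\prec(V^{-\xi}).$$
Subtracting the drift of $X^\top X$ and using $\eta^2=2h\theta$ gives (1). ∎

## Appendix B: Proof of Proposition 2

Multiply (7) by $q_i^\top$, and let $Z_i$ have increments $-V^{-1}q_i^\top(g-\mathbb Eg)hR^{-1}$. The covariance formula follows from Wick's formula and $q_i^\top EU=x_i(G-\lambda_iI)$. Replacing $\eta\hat P^{-1}$ by $hR^{-1}$ makes an error of the stated size.

It remains to bound $q_i^\top W_n$. The matrix $W_n$ is a function of $U_0$ and the *observations* $(A_uU_u,\langle A_u,E_u\rangle)$, $u<n$. We show that these reveal little about $q=q_i$ while $x_i$ is small.

**Claim.** There is $y_0>0$ such that the following holds for $V^{-1/2}\le y\le y_0$ and every unit vector $w$ computed from $U_0$ and these observations. The event
$$\{\text{no exit before step }n,\quad \max_{u<n}\|x_i(u)\|\le y,\quad |\langle q,w\rangle|>y\log^2V\}$$
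has probability at most $e^{-c\log^4V}$.

Condition on the other eigenvectors, and write $M=M_0+\lambda qq^\top$. Define a null experiment in which Adam receives the residual $\langle A,UU^\top-M_0\rangle+\lambda z$, with $z$ a fresh standard Gaussian. In that experiment $q$ is independent of the observations.

Let $P$ project on the column space of $U$, and let $P_\perp=I-P$. On a regular set, $\|Pq\|\le C\|x_i\|\le Cy$. The matrix $AU$ has the same conditional law in both experiments. It determines $A-P_\perp AP_\perp$ and is independent of $P_\perp AP_\perp$. Given $AU$, the residual is thus Gaussian in both experiments.

The two means differ by $d=\lambda\langle A,qq^\top-P_\perp qq^\top P_\perp\rangle$, which is itself centered Gaussian with variance $O(y^2)$. The two variances are
$$s_1^2=\|P_\perp MP_\perp\|_F^2,\qquad s_0^2=\|P_\perp M_0P_\perp\|_F^2+\lambda^2 .$$
Since $M_0q=0$,
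$$s_1^2-s_0^2=2\lambda(Pq)^\top M_0Pq+\lambda^2(\|P_\perp q\|^4-1)=O(y^2).$$
For small $y_0$, the one-step likelihood ratio therefore has conditional second moment under the null equal to
$$\mathbb E\Big[\frac{s_0^2}{s_1\sqrt{2s_0^2-s_1^2}}\exp\frac{d^2}{2s_0^2-s_1^2}\Big]\le1+Cy^2 .$$
Stop the product of these ratios at the exit time or when $\|x_i\|>y$. Its second moment is at most $e^{Cny^2}$. Under the null, concentration on the sphere gives
$$\Pr(|\langle q,w\rangle|>y\log^2V)\le2e^{-(V-D)y^2\log^4V/2}.$$
Cauchy–Schwarz and $n\le V\log^2V$ prove the claim.

Apply the claim to the normalized columns of $W_n$, for all $n$ and all dyadic $y$, and use (8). If $\max\|x_i\|>y_0/2$, then (8) alone suffices. ∎

## Appendix C: Proofs of Propositions 3 and 4

### Linear stability

Write $S_j=\Sigma_{jj}$ and $\rho_j=X_{jj}^2$ for the steady values, and mark perturbations by $\Delta$. To first order, $R$, $\ell$ and $\theta$ depend only on diagonal perturbations. The factor $h$ multiplies expressions that vanish at a steady state, so its variation plays no role.

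**Off-diagonal entries.** For $i\ne j$, the perturbation $\Delta\Sigma_{ij}$ decays autonomously at rate $h(r_i+r_j)$. To find the remaining eigenvalues we may set it to zero. Then
$$\frac{d}{dt}\Delta X_{ij}=-\frac h{r_j}\big[(r_j^2-\lambda_i+\rho_i)\Delta X_{ij}+X_{ii}X_{jj}\Delta X_{ji}\big].$$

- If $i,j\le k$, the pair $(\Delta X_{ij},\Delta X_{ji})$ is governed by a negative diagonal matrix times
$$\begin{pmatrix}\lambda_j-S_i&X_{ii}X_{jj}\\X_{ii}X_{jj}&\lambda_i-S_j\end{pmatrix}.$$
This matrix has positive diagonal and determinant $(\lambda_i-\lambda_j)(S_j-S_i)>0$. The pair is stable.
- If $i\le k<j$, the two rates are $-h(\nu-S_i)/r_j$ and $-h(\lambda_i-\lambda_j)/r_i$. Both are negative.
- If $i,j>k$, the rate is $h(\lambda_i-\nu)/\sqrt\nu$, and this also holds for $i=j$. Since $h=4\theta/\ell^2$, it equals (3).

**Diagonal entries.** Suppose that $hz$, with $\operatorname{Re}z\ge0$, is an eigenvalue on the remaining diagonal variables. Put $d_j=\Delta\rho_j+\Delta S_j$, where $\Delta\rho_j=0$ for idle columns. The equations are
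$$z\Delta\rho_j=-\frac{2\rho_j}{r_j}d_j,\qquad z\Delta S_j=2\Delta\theta-2r_j\Delta S_j-\frac{S_j}{r_j}d_j .$$
Thus $d_j=\psi_j\Delta S_j$, where $\psi_j=z/(z+2\rho_j/r_j)$ for occupied columns and $\psi_j=1$ for idle ones. In both cases $\operatorname{Re}\psi_j\ge0$, so
$$|\Delta S_j|\le|\Delta\theta|/r_j=S_j|\Delta\theta|/\theta .$$
On the other hand, $\Delta(\ell^2)=2\sum_jr_j^2\Delta S_j$ and $\Delta\theta/\theta=\Delta(\ell^2)/(2\ell^2)$. By (2), $\sum_jr_j^2S_j<\ell^2$. These relations force $\Delta\theta=0$, and then all perturbations vanish. This contradiction proves Proposition 3. ∎

### Competition between idle columns

Put $\lambda=\lambda_k$, $b=D-k+1$ and $u=(X_{kj})_{j\ge k}\in\mathbb R^b$. At $\omega_{k-1}(\lambda)$ the Jacobian vanishes on $u$, is stable on the other variables, and does not couple the two groups. System (1) commutes with signed permutations of the last $b$ columns.

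We use the center manifold theorem with parameters and symmetry (Haragus and Iooss, 2011, Chapter 2). For $\eta$ near its critical value, it gives a locally invariant graph over $u$ with the following properties. The graph has any prescribed finite smoothness, jointly in $u$ and $\eta$. It respects the symmetry, and it contains all nearby steady states.

By symmetry, the flow on this graph is $\dot u_j=u_j\phi_j(u)$, where $\phi_j$ is even in every coordinate. Also $\phi_j(0)=\gamma'$.

**The cubic terms.** At the critical step, the quadratic part of the graph is found by freezing $u$ and putting the other variables at their steady state. There $\Sigma=\theta R^{-1}$, the occupied columns have $r_j^2=\lambda_j$, and $X$ vanishes apart from $u$ and its first $k-1$ diagonal entries. Hence, to second order,
$$\phi_j=\frac h{r_j}\big(\lambda-\|u\|^2-S_j\big),\qquad S_j\sqrt{S_j+u_j^2}=\theta .$$
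With $\sigma=\Delta\theta/\theta$, the second equation gives $\Delta S_j=\frac23\lambda\sigma-\frac13u_j^2$. Put $L=2\theta\sum_{j<k}\sqrt{\lambda_j}$. Since $\theta$ is proportional to $\ell$,
$$2\ell^2\sigma=\Delta(\ell^2)=L\sigma+2\lambda\sum_{j\ge k}\Delta S_j=\big(L+\tfrac43b\lambda^2\big)\sigma-\tfrac23\lambda\|u\|^2 .$$
By (2), $\ell^2\ge L+(b+1)\lambda^2$. It follows that $\lambda\sigma=-\chi\|u\|^2$ with $0<\chi\le\frac14$. With $B=h/(3\sqrt\lambda)>0$, we obtain
$$\phi_j=\gamma'+B\big[u_j^2-(3-2\chi)\|u\|^2\big]+o(\|u\|^2)\qquad\text{as }(u,\gamma')\to0 .\tag{9}$$
The difference $\phi_j-\phi_{j'}$ vanishes when $u_j=\pm u_{j'}$. Dividing by these two linear factors gives
$$\phi_j-\phi_{j'}=(B+o(1))(u_j^2-u_{j'}^2).\tag{10}$$

**Existence and uniqueness.** For small $\gamma'>0$, the graph near $u=0$ is the local unstable manifold of $\omega_{k-1}(\nu')$. On it $\dot u=\gamma'u+O(\|u\|^3)$. By variation of constants, $u(0)\mapsto\lim_{t\to-\infty}e^{-\gamma't}u(t)$ is a local diffeomorphism. After a time shift, this gives a unique solution for each $\zeta$.

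The states with $X$ and $\Sigma$ block diagonal form an invariant subspace. It contains the steady state and its unstable eigenspace, so it contains this solution.

**One column wins.** By (9),
$$\gamma'-4B\|u\|^2\le\frac d{dt}\log\|u\|\le\gamma'-B\|u\|^2 .$$
So $\|u\|^2\le\gamma'/B$ at all times, and $\|u\|$ is eventually bounded below. Let $j^*$ index the largest entry of $\zeta$. By (10), each ratio $f=u_j^2/u_{j^*}^2$ with $j\ne j^*$ stays below one and obeys $\dot f\le-Bu_{j^*}^2f(1-f)$. Hence $f\to0$.

The limit set is therefore a compact invariant subset of a half-axis, away from zero. On that half-axis $\phi_{j^*}$ is strictly decreasing in $u_{j^*}^2$, so the limit set is its unique steady state. The steady state $\omega_k(\nu^*)$ lies on the center manifold and on an axis, so it is this limit, up to symmetry. ∎

## Appendix D: Proof of Theorem 1

Choose $\nu_1\ge\dots\ge\nu_D>0$ with $\nu_k<\lambda_k$ and no $\nu_k$ equal to an eigenvalue. Put
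$$\gamma_k=\frac{4\nu_k(\lambda_k-\nu_k)}{\ell_{k-1}^2(\nu_k)} .$$
For every sufficiently small $\alpha>0$, we construct a schedule that achieves (4) in time
$$\Big(\sum_k\frac1{2\gamma_k}+O(\alpha)\Big)\log V+O(1).\tag{11}$$
Below, $c_0$ and the constants multiplying $\alpha$ do not depend on $\alpha$. Exponents written $c$ may.

### Two standard facts

**Staircases.** Consider diagonal states whose last $D-k$ columns have $X_{jj}=0$ and equal $\Sigma_{jj}$. They form an invariant set of (1). Within it, $\omega_k(\nu)$ is linearly stable for every $\nu<\lambda_k$, by Proposition 3. By compactness, a finite monotone sequence of step sizes, each held for a fixed time, leads from any point of this branch into the basin of any other. We call this a *staircase*. We take it fine enough that idle columns stay strictly smaller than occupied ones.

**Tracking.** Consider a solution built from finitely many constant-step pieces, each of which either has bounded duration or converges to a linearly stable steady state. Suppose that another path starts within $d$ of it and solves the same integral equation, up to an error $d$ and an added vector field $f$. If these are small, the distance at time $t$ is $O(d+\sup_{s\le t}\|f\|)$. This follows from Grönwall's inequality over bounded times and from contraction near the steady states.

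### The schedule

For each $k$, fix $\nu_k'$ and $\nu_k^*$ as in Proposition 4. Take the neighborhood there so small that it is regular and that $K_i+K_i^\top\prec0$ on it for all $i>k$.

After the warm-up, run at $\eta_0(\nu_0^*)$, with $\nu_0^*=2\lambda_1$, for time $\alpha\log V$. Stage $k=1,\dots,D$ then has three parts.

1. **Rest.** Keep the current step for time $\alpha\log V$.
2. **Search.** Descend a staircase to $\eta_{k-1}(\nu_k)$, and stay there until $w_k=V^{-\alpha}$.
3. **Hold.** Follow a staircase to $\eta_{k-1}(\nu_k')$. Let $t^*$ be the time at which $w_k=1$, and stay until $t^*+\alpha\log V$.

The scales $w_i$ are deterministic and are defined as follows. Before $t^*$, let the *reference* $\bar\omega$ solve (1), starting the stage at $\omega_{k-1}(\nu_{k-1}^*)$. After $t^*$, let $\bar\omega=\omega_k(\nu_k^*)$. If $\bar r$ is the norm of its idle columns, put $\bar\gamma_i=\bar h(\lambda_i-\bar r^2)/\bar r$.

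Row $i$ *wakes* in the first stage with $\nu_k<\lambda_i$, and is *dormant* before then. From the start of that stage let $\dot w_i=\bar\gamma_iw_i$, normalized so that $w_i=V^{-1/2}$ at the end of that stage's rest.

In a search, the scales of all awake unlearned rows grow exponentially, and $w_k$ grows strictly fastest. Stronger rows wake no later than weaker ones. Everything other than the searches lasts $O(\alpha\log V)$. Induction over the stages therefore gives three facts for small $\alpha$.

- Search $k$ lasts at least $c_0\log V$ and at most $\frac1{2\gamma_k}\log V+O(1)$. This gives (11).
- No scale ever falls by more than a factor $V^{O(\alpha)}$.
- From the end of search $k$ to the start of the next search, every row $i>k$ woken by stage $k$ has $V^{-1/2+c_0}\le w_i\le V^{-c_0}$.

### The induction

We prove that the following hold at the end of stage $k$, after a signed permutation of the columns. All bounds hold with probability tending to one.

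**(a)** The state is within $V^{-c}$ of $\omega_k(\nu_k^*)$ for some $c>0$.

**(b)** For every $\iota>0$, each row $i>k$ has so far satisfied $\|x_i\|\le V^{-1/2+\iota}$ while dormant and $\|x_i\|\le V^\iota w_i$ while awake.

**(c)** For the awake rows $i>k$, the vectors $y_i=x_i/w_i$ converge jointly in law. The limit vanishes on occupied columns, and its idle entries have a joint density.

The paths below stay near the references and the neighborhoods chosen above. They never leave a fixed regular set, so Propositions 1 and 2 apply throughout.

**The start.** On states $(0,SI)$, the derivative $\dot S$ has the sign of $\eta-\eta_0(S)$. The solution from $(0,I)$ thus converges to $\omega_0(\nu_0^*)$, which is linearly stable. Tracking gives (a) for $k=0$. Each $K_i+K_i^\top$ is negative definite after a bounded time, so Proposition 2 and (G) give (b). No row is awake.

**Rest and search.** Assume (a)–(c) for $k-1$. Fix a small $\iota<\alpha/2$, and stop if a bound in (b) fails for a row $i\ge k$. Until then, these rows are at most $V^{-\alpha/2}$.

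The other variables follow (1) with those rows set to zero, up to an added field of size $O(V^{-\alpha/2})$. In that restricted system, all the steady states used are linearly stable. Tracking gives $\|\omega-\bar\omega\|\le V^{-c}$. Dormant rows are then handled by (G), as at the start.

For an awake row, divide Proposition 2 by $w_i$ and integrate by parts from the start $t_0$ of the stage:
$$y_i(t)=y_i(t_0)+\int_{t_0}^ty_i(K_i-\bar\gamma_iI)\,ds+\int_{t_0}^t\frac{dZ_i}{w_i}+O(V^{-\xi/2}).\tag{12}$$
For the error term we used that $w_i\ge cV^{-1/2}$ and that scales fall by at most $V^{O(\alpha)}$. Since $(\lambda_i-r^2)/r$ decreases in $r$,
$$K_i-\bar\gamma_iI=J_i+O(\|\omega-\bar\omega\|),\tag{13}$$
where $J_i$ is diagonal, zero on idle columns, and uniformly negative on occupied ones. The martingale in (12) is $O_\prec(1)$. So (G) shows that the stop is not triggered, and the perturbation in (13) contributes $o(1)$ to (12).

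For a row woken in an earlier stage, the martingale is $o(1)$. Its limit from (c) is unchanged.

For a newly woken row, $w_i$ falls by a power of $V$ during the rest, so $y_i(t_0)=o(1)$. The function $Vw_i^2$ grows exponentially in both time directions from the end of the rest, with a profile independent of $V$. Hence $\int\eta^2/(Vw_i^2)\,dt$ has a finite positive limit $s_i^2$.

By Proposition 2, the predictable covariance of the new martingales converges in probability to $\bigoplus_is_i^2I$, and Lyapunov's condition holds. Apply the martingale central limit theorem (Hall and Heyde, 1980, Corollary 3.1), conditionally on the past at $t_0$. The idle entries of the new $y_i$ converge to independent nondegenerate Gaussians, independent of the earlier limits. Their occupied entries tend to zero, because $J_i$ damps them and the noise in (12) is polynomially small during the second half of the search.

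At the end of the search, the awake $y_i$ with $i\ge k$ therefore converge in law to vectors $\zeta_i$. These have a joint density on columns $k,\dots,D$. In particular, $\zeta_k$ almost surely has a unique entry of largest magnitude.

**The hold.** All awake scales now exceed $V^{-1/2+c_0}$, so the martingale in (12) can be absorbed in its error term. By the extended continuous mapping theorem, it suffices to consider a deterministic sequence of paths that obey our error bounds and have $y_i\to\zeta_i$ at the end of the search.

As long as $\|y_i\|\le\|\zeta_i\|+1$ for all awake rows and $w_k$ is small, tracking gives
$$\|\omega-\bar\omega\|\le C(w_k+V^{-c}).$$
The scale $w_k$ grows exponentially, apart from one staircase. Thus (12) and (13) give
$$\|y_i(t)-\zeta_i\|\le Cw_k(t)+o(1).\tag{14}$$
These estimates therefore persist until $t^*-T_0$, for a large constant $T_0$.

Move the time origin to $t^*$. By Proposition 1 and Arzelà–Ascoli, the paths have locally uniform subsequential limits on $(-\infty,-T_0]$, and these solve (1). The last two displays identify every limit as the solution $\omega^\infty$ of Proposition 4 with $\zeta=\zeta_k$. By Grönwall's inequality, convergence holds on all compact time intervals.

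The endpoint $\omega_k(\nu_k^*)$ is linearly stable, because $\nu_k^*>\lambda_{k+1}$. After relabeling the columns,
$$\|\omega(t)-\omega_k(\nu_k^*)\|\le C(e^{-ct}+V^{-c})\qquad(t\ge0).\tag{15}$$
This proves (a). The integral of $\|\omega-\bar\omega\|$ over the hold is bounded, so the $y_i$ with $i>k$ stay bounded. Dormant rows are again controlled by (G). This proves (b).

To prove (c), fix an awake row $i>k$. On compact intervals, (12) converges to the linear equation
$$\dot y=y\big(K_i(\omega^\infty)-\bar\gamma_iI\big),$$
which preserves the span of columns $k,\dots,D$. By (13)–(15), the final value of $y_i$ tends to $\zeta_i\Phi_i$ on the remaining idle columns and to zero elsewhere. The $(D-k+1)\times(D-k)$ matrix $\Phi_i$ depends only on $\zeta_k$.

For large $T$, write $\Phi_i$ as a product of three factors.

- The factor for $(-\infty,-T]$ is within $O(e^{-cT})$ of the identity.
- The factor for $[-T,T]$ is a fundamental matrix, hence invertible.
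- The factor for $[T,\infty)$ is within $O(e^{-cT})$ of the map that deletes the winning column's coordinate.

So $\Phi_i$ has rank $D-k$. Conditionally on $\zeta_k$, the other $\zeta_i$ have a joint density, and a surjective linear map preserves this property. This proves (c).

### Finishing

After stage $D$, descend a staircase to $\eta_D(\nu)$ with $\nu$ small, and wait for a bounded time. As $\nu\to0$, we have $\omega_D(\nu)\to(\Lambda^{1/2},0)$. Conclusion (4) follows from
$$\|U-Q\Lambda^{1/2}\Pi\|_F^2=\|X-\Lambda^{1/2}\Pi\|_F^2+\mathrm{tr}\,\Sigma .$$

The choice $\nu_k=\nu_k'$ gives a schedule that is nonincreasing after the warm-up.

For the fast schedule, the rates $\gamma_k$ are unchanged when all $\lambda_i$ and $\nu_k$ are scaled together. So assume $\lambda_1=1$ and take $\nu_k=\frac12\lambda_k^{4/3}$. By (2),
$$\ell_{k-1}^2(\nu_k)\le\frac{k-1}{\sqrt2}\lambda_k^2+\frac54(D-k+1)\lambda_k^2\le\frac54D\lambda_k^2,\qquad 4\nu_k(\lambda_k-\nu_k)\ge\lambda_k^{7/3}.$$
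Hence $1/(2\gamma_k)\le\frac58D\lambda_k^{-1/3}$. Perturb $\nu_k$ slightly if it equals an eigenvalue, and take $\alpha$ small in (11). ∎

## Appendix E: Proof of Theorem 2

Stop when $\|U\|_F>H$ or $\|x_D\|^2>\lambda_D/2$. Until then, $\ell\ge|q_D^\top Eq_D|\ge\lambda_D/2$.

Summation by parts gives $U_n=U_0-V^{-1}\sum_{u<n}h_ug_u+W_n$. Here $W_n$ is a linear combination of the $m_u$, with total absolute weight $O(\log^2V/V)$, and it vanishes if $\beta_1=0$. Since $\|m_u\|_F=O_\prec(\sqrt V)$ and $q_D^\top m_u=O_\prec(1)$, we have $\|W_n\|_F=O_\prec(V^{-1/2})$.

The last step of Appendix A now shows that, in integral form and up to $O_\prec(V^{-1/2})$,
$$\dot X=h(\Lambda X-XG),\qquad \dot G=-2h(G^2-X^\top\Lambda X)+\tfrac12h^2\ell^2G .\tag{16}$$
We apply the chain rule to the path with this error subtracted. First, $\frac d{dt}\mathrm{tr}\,G\ge-2H(\mathrm{tr}\,G)^2$, so $\mathrm{tr}\,G\ge c/(1+t)$. The errors in the logarithms below are therefore $o(1)$ over times $O(\log V)$.

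Put $y=h\|G\|$, with the operator norm. From (16),
$$\frac d{dt}\ell^2=-4h\|EU\|_F^2+h^2\ell^2\|G\|_F^2,$$
and therefore
$$\frac d{dt}\log\ell^2\ge y^2-4y\ge4y-16,\qquad \frac d{dt}\log\mathrm{tr}\,G\ge\tfrac12h^2\ell^2-2y .$$
Both logarithms start at bounded values and stay bounded above. The first inequality gives $\int_0^ty\le4t+O(1)$. The second then gives $\int_0^th^2\ell^2\le16t+O(1)$. Since $h\ell\le2+h^2\ell^2/8$, we get $\int_0^th\ell\le4t+O(1)$.

Finally $\lambda_1\le\|G\|+\ell$, so
$$\lambda_1\int_0^th\,ds\le8t+O(1).$$
Apply (G) to the last row of $X$ in (16), with $\mu=h\lambda_D$. This gives
$$\|x_D(t)\|=O_\prec\big(V^{-1/2}e^{8t/\kappa}\big).$$
For $t\le\tau\log V$ with $\tau<\kappa/16$, the right side is $o(1)$. The second stopping condition is thus never triggered, and $e(U)\ge1-\|x_D\|^2/\lambda_D=1-o(1)$. ∎
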